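# The worst case of the sequential dual simplex algorithm with overlapping stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akgül's algorithm for the $n\times n$ assignment problem inserts the sinks one at a time and finishes each stage before opening the next. We keep its dual strongly feasible trees, but allow $k$ stages to be open at once. Over all instances, pivot choices and tie-breaking, the largest number of pivots is then exactly $\sum_{i=1}^{k+1}\binom{n-1}{i}$. With no limit on $k$ this is $2^{n-1}-1$. The extremal example is degenerate. We also construct nondegenerate instances on which every rule that inserts sinks as early as possible and pivots from the bottom of the tree is slow. They attain the same bound for $k\le2$, and give $\Theta(n^{k+1})$ pivots for each fixed $k$ and $\Omega(1.465^n)$ pivots when $k$ is unrestricted.

*linear assignment problem \* dual simplex \* strongly feasible trees \* worst-case examples*

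Following his signature method [4], Balinski [5] gave a dual simplex algorithm for the assignment problem that uses dual strongly feasible trees (DSFTs). It needs at most $\frac12(n-1)(n-2)$ pivots, and this bound is sharp. Akgül [1] gave a sequential version with at most $\frac12n(n-1)$ pivots. Both algorithms group their pivots into stages. Akgül remarks that stages are essential to his bounds, and also that some other rules in the DSFT family are polynomial [2]. This raises the question of how much of the pivot bound comes from strong feasibility itself.

We answer it by determining the worst case of the whole family. If up to $k$ stages may be open, the maximum number of pivots is

$$B(n,k)=\sum_{i=1}^{k+1}\binom{n-1}{i}.\tag{1}$$

For $k=1$ this is Akgül's bound. The upper bound holds under any degeneracy, and it is attained with zero costs and suitably broken ties (Theorem 1). For fixed $k$ the order $n^{k+1}$ persists on instances without ties, and for unrestricted $k$ the growth remains exponential (Theorem 2). One rule that is this slow inserts sinks as early as possible and always cuts off the smallest eligible subtree.

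Earlier worst-case examples for assignment algorithms of this type [5,8] are quadratic. Zadeh's exponential network examples [9] use exponentially large supplies, and Cunningham's results on stalling [6] concern primal strongly feasible trees. Our upper bound counts degree vectors, an idea of Balinski [3,4], who showed that they identify the vertices of a nondegenerate dual transportation polyhedron. Separating cost scales to force repeated subsequences of pivots goes back to [7,9].

## 1. Preliminaries

Let $U$ be a set of $n\ge2$ sources and $V=\{v_1,\dots,v_n\}$ a set of sinks. Edges $(u,v)$ run from $U$ to $V$ and have costs $w(u,v)$. We assume that a perfect matching exists. As in [1], we add a dummy sink $r$ and edges $(u,r)$ of cost $0$ for all $u\in U$. We write $+$ and $-$ for set union and difference.

Suppose that $v_1,\dots,v_m$ have been inserted. Each source supplies one unit, each inserted sink demands one, and $r$ demands $n-m$. A basis is a spanning tree $T$ on these nodes, rooted at $r$. Two nodes are *joined* if they are adjacent in $T$. The dual vector $y$ is determined by $y_r=0$ and the condition that the reduced costs

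$$\bar w(u,v)=w(u,v)+y_u-y_v$$

vanish on $T$. The tree is *dual feasible* if $\bar w\ge0$ on all edges between the current nodes.

A source is *idle* if it has no child, and *active* otherwise. The *excess* of an active source is its number of children minus one. A source of positive excess is *overfull*.

In these terms, a DSFT is a dual feasible tree in which every idle source is a child of $r$. In such a tree, the edge from an active source to its parent carries minus the total excess in the source's subtree. The edge into a sink from its parent carries one plus the total excess in the sink's subtree. These flows satisfy the sign conditions of [1,5], whereas an idle source with a parent other than $r$ would violate them.

We use the two operations of [1].

*Insertion.* The next sink $v$ becomes a child of a source $u$ that minimizes $y_u+w(u,v)$.

*Pivot at an overfull source $u$.* Let $Y$ be the node set of the subtree of $u$. Cut the edge from $u$ to its parent. Enter an edge $(u',v)$ of least reduced cost $\varepsilon$ among those with $u'\notin Y$ and $v\in Y$. Such an edge exists because $Y$ has more sinks than sources. The subtree is rerooted at $v$ and hung from $u'$, and $y$ increases by $\varepsilon$ on $Y$. We say that the pivot *moves* the nodes of $Y$.

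In a pivot, $u$ loses one child, $u'$ gains one, and all other sources keep their number of children. Nodes outside $Y$ keep their parents. These are exactly the dual simplex pivots that preserve a DSFT, since a cut at a source of excess $0$ would leave an idle source whose parent is not $r$.

With $p$ active sources, the total excess is $t=m-p$. We call $t$ the number of *open stages*. An insertion at an active source opens a stage, and a pivot in which $u'$ is idle closes one. For $1\le k\le n-1$ we study the following scheme.

**Algorithm A($k$).**

> start with the star on $U+r$, and $m=0$
> **while** $m<n$ or $t>0$ **do** one of the following:
> &emsp;insert $v_{m+1}$, provided that $m<n$ and $t<k$
> &emsp;pivot at any overfull source
> **end** {**while**}

The final tree is primal and dual feasible, and so is optimal. A(1) is Akgül's algorithm. In A($n-1$) there is no restriction on insertions.

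A pivot belongs to *level* $p$ if exactly $p$ sources are active when it begins. Active sources stay active, so all pivots of a level begin with the same active set. At level $p$ we have $1\le t\le t_p$, where

$$t_p=\min(k,n-p).$$

Splitting the following sum at $p=n-k$ gives

$$\sum_{p=1}^{n-1}\binom{p+t_p-1}{t_p}=\binom n{k+1}+\sum_{t=1}^{k-1}\binom{n-1}{t}=B(n,k).\tag{2}$$

## 2. The exact pivot bound

**Theorem 1.** *Every execution of A($k$) makes at most $B(n,k)$ pivots, whatever the costs and however ties are broken. On the complete bipartite graph with zero costs, some execution makes exactly $B(n,k)$ pivots.*

The next lemma replaces a nondegeneracy assumption.

**Lemma 1.** *In any sequence of consecutive operations that contains a pivot, some source is the tail of an entering edge and is never moved.*

*Proof.* The root is never moved. Among the nodes moved at least once, let $x$ be nearest to $r$ in the final tree. Its parent $z$ is never moved. Consider the last pivot that moves $x$. The parent of $x$ does not change afterwards, so it is $z$ immediately after this pivot. At that moment, the only node of $Y$ with a parent outside $Y$ is the head of the entering edge. Hence $(z,x)$ is the entering edge. □

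*Proof of the upper bound.* Let $T_1,\dots,T_N$ be the trees at which the pivots of level $p$ begin. For each active source $u$, let $\sigma_i(u)$ be its excess in $T_i$ plus the number of sinks inserted at $u$ between $T_i$ and $T_N$. Each $\sigma_i$ consists of $p$ nonnegative integers. Their sum is the total excess $t\le t_p$ of $T_N$.

Let $i<j$. Then $\sigma_j(u)-\sigma_i(u)$ is the number of pivots between $T_i$ and $T_j$ whose entering edge has tail $u$, minus the number made at $u$. By Lemma 1 this is positive for some $u$. The vectors $\sigma_i$ are therefore distinct, and

$$N\le\binom{p+t-1}{p-1}\le\binom{p+t_p-1}{p-1}.$$

Now apply (2). □

For the lower bound we must visit every possible vector. Call a nonempty set $P$ of active sources *$t$-ready* if all children of its members are leaves, one member has excess $t$, and the others have excess $0$.

**Lemma 2.** *Let the graph be complete and all costs zero. Let $P$ be $t$-ready, with $|P|=p$ and $t\ge1$, and let $z\notin P$ be a source.*

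(i) *There is a sequence of $\binom{p+t-1}{t}$ pivots, moving only $P$ and its children, after which $P$ is $(t-1)$-ready and is the set of children of a new child of $z$.*

(ii) *Suppose also that $z$ has exactly one child, and that all children of this sink lie in $P$. Let $z'\notin P+z$ be a source. There is a sequence of $\binom{p+t}{t}$ pivots, moving only $P+z$ and its children, after which $P+z$ is $(t-1)$-ready and is the set of children of a new child of $z'$.*

*Proof.* All reduced costs are zero, so any edge into the cut subtree may enter. We use induction on $p$, for all $t$ at once. For (i) with $p=1$, pivot at the only member of $P$ and enter an edge from $z$ to one of its children.

Next we derive (ii) from (i) for the same $p$. Apply (i) with excess $t,t-1,\dots,1$ in turn, always with the same $z$. This takes

$$\sum_{i=1}^t\binom{p+i-1}{i}=\binom{p+t}{t}-1$$

pivots. Now $P$ is $0$-ready and $z$ has $t+1$ children. The last to arrive, say $v$, has $P$ as its set of children, and the other $t$ are leaves. Pivot at $z$ and enter $(z',v)$. Then $z$ becomes a child of $v$ and keeps its $t$ leaves, as required.

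Finally, let $P'$ be $t$-ready with $p+1$ members, and choose $z_0\in P'$ of excess $0$. Part (ii), applied to $P'-z_0$, $z_0$ and $z$, is part (i) for $P'$. □

*Proof of the lower bound.* Write $U=\{u_1,\dots,u_n\}$. Insert $v_1,\dots,v_{k+1}$ at $u_1$, and apply Lemma 2(i) to $\{u_1\}$ with $z=u_2$. This is the single pivot of level 1.

Inductively, for $2\le p\le n-1$, the set $P=\{u_1,\dots,u_{p-1}\}$ is now $(t_{p-1}-1)$-ready, and it is the set of children of the only child of $u_p$. If a sink remains, insert it at a member of $P$ of largest excess. Then $P$ is $t_p$-ready. Lemma 2(ii), with $z=u_p$ and $z'=u_{p+1}$, gives $\binom{p+t_p-1}{t_p}$ pivots and restores the same situation for $p+1$. By (2) the total is $B(n,k)$. □

Few of these pivots can occur at the top of the tree. Call an overfull source a *top* source if none of its proper ancestors is overfull. The following bound adapts the growing-subtree argument of [1,5].

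**Proposition 1.** *Every execution of A($k$) makes at most $(n-1)^2$ pivots at top sources. If each pivot is made at a uniformly random overfull source, the expected total number of pivots is at most $k(n-1)^2$.*

*Proof.* Let $\tau$ be the number of top sources, and $W$ the set of sources in their subtrees. Put $\Phi=2|W|-\tau$. When a pivot of level $p$ begins, $1\le\Phi\le2p-1$.

Consider a pivot whose entering edge has an active tail $u'$. Afterwards $u'$ is overfull and $Y$ lies below it. Thus $W$ does not shrink, and $Y$ contains no top source. The only possible new top source is $u'$, and if it is new then it has just been added to $W$. So $\Phi$ does not decrease, and it increases if the pivot was at a top source. Likewise, an insertion at an active source does not decrease $\Phi$.

Level $p$ therefore has at most $2p-1$ pivots at top sources, and these numbers sum to $(n-1)^2$. There are at most $k$ overfull sources, so each random pivot is at a top source with conditional probability at least $1/k$. □

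## 3. Nondegenerate examples

Call an instance *nondegenerate* if no cycle, including those through $r$, has alternating cost sum zero. Non-tree edges then have nonzero reduced costs. Hence every pivot has $\varepsilon>0$, and no tie occurs in an insertion or in the choice of an entering edge.

Call an execution *bottom-up* if it inserts a sink whenever this is allowed, and pivots only at overfull sources that have no overfull proper descendant. The second condition holds, for example, if we always choose a deepest overfull source or one with a smallest subtree.

**Theorem 2.**

(i) *For each $n\ge3$ there is a nondegenerate instance on which, for $k=1,2$, every bottom-up execution of A($k$) makes exactly $B(n,k)$ pivots.*

(ii) *For each $n\ge8$ there is a nondegenerate instance on which, for every $k$, every bottom-up execution of A($k$) makes at least*

$$L(n,k)=2\sum_{p=5}^{n-1}\binom{\lfloor(p-5)/3\rfloor+t_p}{t_p}$$

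*pivots. Moreover:*

- *$L(n,k)\ge B(\lfloor(n-2)/3\rfloor,k)$ for all $k$;*
- *$L(n,k)\sim2\cdot3^{-k}B(n,k)$ for fixed $k$, as $n\to\infty$;*
- *$L(n,n-1)=\Omega(\alpha^n)$, where $\alpha=1.4655\ldots$ is the real root of $\alpha^3=\alpha^2+1$.*

We first turn a sequence of linear orders into an instance and describe its pivots. The two parts of the theorem then follow from two choices of orders.

**The costs.** For $2\le h\le n$, let $<_h$ be a linear order on $\{u_1,\dots,u_{h-1}\}$ in which $u_{h-1}$ is last and, if $h\ge3$, $u_{h-2}$ is first. Let $\rho_h(u)\in\{1,\dots,h-1\}$ be the rank of $u$ in this order, and put $\delta=1/(5n^2)$. The edges are the pairs $(u_i,v_j)$ with $i\le j$, and

$$w(u_i,v_j)=i+\sum_{h=i+1}^{j}\rho_h(u_i)\,\delta^h.\tag{3}$$

In particular, $i\le w(u_i,v_j)<i+1$.

We compare sums by their leading terms. If the $c_h$ are integers with $|c_h|\le n^2$ and $c_g\ne0$, then $\sum_{h\ge g}c_h\delta^h$ has the sign of $c_g$ and absolute value greater than $\delta^g/2$.

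The instance is nondegenerate. The alternating sum of a cycle is a polynomial in $\delta$ with integer coefficients of absolute value at most $n^2$. If the cycle passes through $r$, between $u_i$ and $u_{i'}$, its constant term is $\pm(i-i')\ne0$. Otherwise, let $v_j$ be its sink of least index, with neighbours $u$ and $u'$ on the cycle. The leading term is then $\pm(\rho_{j+1}(u)-\rho_{j+1}(u'))\delta^{j+1}\ne0$.

For $u,a\in\{u_1,\dots,u_{\ell-1}\}$ and $\ell\le j\le m$, the dual variables cancel in the following expression, and (3) gives

$$\bar w(u,v_j)-\bar w(u,v_{\ell-1})-\bar w(a,v_j)+\bar w(a,v_{\ell-1})=\sum_{h=\ell}^{j}\bigl(\rho_h(u)-\rho_h(a)\bigr)\delta^h.\tag{4}$$

Write $V_\ell=\{v_\ell,\dots,v_m\}$.

**Lemma 3.** *Let $\ell\le m$ and $u,a\in\{u_1,\dots,u_{\ell-1}\}$. Suppose that $a$ is joined to every sink of $V_{\ell-1}$ in a dual feasible tree. If $u<_\ell a$, then $u$ is not joined to $v_{\ell-1}$. If $u>_\ell a$, then $u$ is not joined to any sink of $V_\ell$.*

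*Proof.* By (4), $\bar w(u,v_j)-\bar w(u,v_{\ell-1})$ has the sign of $\rho_\ell(u)-\rho_\ell(a)$ for every $j\ge\ell$. Both reduced costs are nonnegative, so the larger is positive. □

**One level.** Fix $2\le p\le n-1$ and let $m=p+t_p$. Define the tree $T^p$ as follows:

- $u_p,\dots,u_n$ are children of $r$;
- $v_i$ is a child of $u_i$ for $i\le p$;
- $u_1,\dots,u_{p-1}$ are children of $v_p$;
- the sinks of $V_{p+1}$ are children of $u_{p-1}$.

Lemma 6 will show that level $p$ begins at $T^p$. For now, suppose that the execution has reached this tree. For $i<p$, call $v_i$ the *private sink* of $u_i$.

**Lemma 4.** *In a sequence of pivots from $T^p$, none of them at $u_p$, every entering edge has its tail in $\{u_1,\dots,u_p\}$ and its head in $V_{p+1}$. In particular, no stage closes, and each private sink remains a leaf child of its source.*

*Proof.* Consider one pivot, and assume the statement for all earlier ones. None of these pivots, including the present one, moves $v_p$ or any of $u_p,\dots,u_n$. Each is made at an overfull source $u_i$ with $i<p$. This source has a child $v\in V_{p+1}$, so the pivot lowers $\bar w(u_p,v)$ by its step $\varepsilon$.

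By (4), each $\bar w(u_p,v)$ with $v\in V_{p+1}$ is less than $2n\delta^{p+1}$ in $T^p$. These reduced costs never increase and remain nonnegative. The steps, including the present one, therefore sum to less than $2n^2\delta^{p+1}<\delta^p/2$.

For $g<i<p$, equation (4) shows that in $T^p$

$$\bar w(u_g,v_i)=\sum_{h=i+1}^{p}\bigl(\rho_h(u_i)-\rho_h(u_g)\bigr)\delta^h>\delta^p/2,$$

because $u_i$ is last in $<_{i+1}$. This reduced cost cannot reach zero, so the entering edge has its head $v$ in $V_{p+1}$. Finally, an idle source $u$ has $y_u=y_{u_p}=0$ and $w(u,v)\ge p+1>w(u_p,v)$, so it cannot be the tail. □

Let $p+1\le\ell\le m$, $a\in P\subseteq\{u_1,\dots,u_{p-1}\}$ and $b\in\{u_1,\dots,u_p\}-P$. A tree reached as in Lemma 4 is in *position* $(\ell,P,a,b)$ if the following hold.

(a) $b$ is the parent of $v_{\ell-1}$, $v_{\ell-1}$ is the parent of $a$, and $a$ is the parent of every sink of $V_\ell$.

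(b) The proper descendants of $v_{\ell-1}$ are exactly the sinks of $V_\ell$, the sources of $P$ and their private sinks.

(c) Every overfull source other than $a$ is an ancestor of $a$.

(d) $\bar w(u,v)>\bar w(b,v)$ for every edge $(u,v)$ with $v\in V_\ell$ and $u\notin P+b$.

The tree $T^p$ is in position $(p+1,\{u_1,\dots,u_{p-1}\},u_{p-1},u_p)$. The *transfer* from a position is the sequence of pivots made until, for the first time, no source of $P$ is overfull.

In any position, Lemma 3 gives $a<_\ell b$. List the members of $P+b$ from $a$ to $b$ as

$$a=a_0<_\ell a_1<_\ell\dots<_\ell a_s=b,$$

and put $P_i=\{u\in P:u\le_\ell a_i\}$.

**Lemma 5.** *In a bottom-up execution, the transfer from position $(\ell,P,a,b)$ consists of $s$ rounds, numbered $0,\dots,s-1$.*

(i) *The pivots of round $i$ are at sources of $P_i$. All sinks of $V_\ell$ are children of $a_i$ when the round begins, and of $a_{i+1}$ when it ends. At both moments, every source of $P_i$ is joined to a sink of $V_\ell$.*

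(ii) *If $\ell<m$ and $a_i<_{\ell+1}a_{i+1}$, then the first pivot of round $i$ produces position $(\ell+1,P_i,a_i,a_{i+1})$, and the rest of the round is the transfer from that position.*

*Proof.* Suppose that the tree is in position $(\ell,P,a_i,b)$ with $i<s$. By (b), every source of $P$ has its parent in $V_{\ell-1}$. By Lemma 3, those after $a_i$ in $<_\ell$ are children of $v_{\ell-1}$, and those before $a_i$ are children of sinks of $V_\ell$. So the subtree $Y$ of $a_i$ consists of $V_\ell$, $P_i$ and the private sinks of $P_i$.

By (c), the next pivot is at $a_i$. By Lemma 4 and (d), its entering edge is some $(u,v_j)$ with $j\ge\ell$ and $u\in(P-P_i)+b$. Each such $u$ is joined to $v_{\ell-1}$, so (4) gives

$$\bar w(u,v_j)=\sum_{h=\ell}^{j}\bigl(\rho_h(u)-\rho_h(a_i)\bigr)\delta^h.\tag{5}$$

For each $j$, the unique minimizer is $u=a_{i+1}$. Together with (d), this shows that

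$$\bar w(u,v)>\bar w(a_{i+1},v)\quad\text{for all edges }(u,v)\text{ with }v\in V_\ell,\ u\notin P_i+a_{i+1}.\tag{6}$$

The pivot therefore hangs $Y$ from $a_{i+1}$. Keep the set $Y$ fixed for the rest of the round. The following statements now hold:

- the nodes outside $Y$ have the parents and dual values they had before the round;
- every node of $Y$ has its parent in $Y+a_{i+1}$;
- every overfull source outside $Y$ is $a_{i+1}$ or an ancestor of it.

They continue to hold while $P_i$ contains an overfull source. Indeed, a bottom-up execution must then pivot in $P_i$, and so moves a subset of $Y$. Inequality (6) remains valid, because the sources in it have not moved. By (6) and Lemma 4, the entering edge has its tail in $P_i+a_{i+1}$, which preserves all three statements.

By Theorem 1, a first moment comes when no source of $P_i$ is overfull, and round $i$ ends there. Each source of $P_i$ then has only its private sink as a child. Hence all sinks of $V_\ell$ are children of $a_{i+1}$, and the sources of $P_i$ have their parents in $V_\ell$.

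If $i+1<s$, then $a_{i+1}\in P$ has been overfull since the first pivot of the round, and the tree is now in position $(\ell,P,a_{i+1},b)$. If $i+1=s$, the transfer ends. This proves (i).

Now let $\ell<m$ and $a_i<_{\ell+1}a_{i+1}$. With $u=a_{i+1}$, the value (5) is least at $j=\ell$. So the first pivot of the round reroots $Y$ at $v_\ell$, which gives (a)–(c) for $(\ell+1,P_i,a_i,a_{i+1})$. Condition (d) follows from (6). The round and the transfer from this position end at the same moment, by definition. □

**Lemma 6.** *In a bottom-up execution, level 1 has one pivot. Each level $p$ with $2\le p\le n-1$ consists of the transfer from $T^p$, followed by one pivot at $u_p$.*

*Proof.* Suppose that level $p\ge2$ begins at $T^p$. After the transfer, all sinks of $V_{p+1}$ are children of $u_p$. Since $u_p$ is last in $<_{p+1}$, Lemma 5(i) shows that $u_1,\dots,u_{p-1}$ have their parents in $V_{p+1}$. In fact they are all children of $v_{p+1}$. This is clear if $m=p+1$. Otherwise it follows from Lemma 3, since $u_p$ is first in $<_{p+2}$.

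For $p=1$ the initial insertions produce the same configuration, because $w(u_1,v)<2$ for every $v$.

Now $u_p$ is the only overfull source. The edges into its subtree are the $(u_i,v_j)$ with $p<i\le j\le m$, and their reduced costs are $w(u_i,v_j)-w(u_p,v_j)$. The constant term forces $i=p+1$ at the minimum. If $m\ge p+2$, then $u_p<_{p+2}u_{p+1}$ forces $j=p+1$. So $(u_{p+1},v_{p+1})$ enters and a stage closes. The sources $u_1,\dots,u_p$ become children of $v_{p+1}$, and $y_{v_{p+1}}=p+1$.

If $m<n$, the sink $v_{m+1}$ is inserted next. For an active source $u$,

$$y_u+w(u,v_{m+1})=p+1+\sum_{h=p+2}^{m+1}\rho_h(u)\delta^h.$$

This is least for $u=u_p$, while an idle source gives at least $p+2$. So the new sink becomes a child of $u_p$. Whether or not a sink was inserted, the tree is now $T^{p+1}$, unless $p=n-1$ and the execution has ended. □

**The orders.** It remains to choose orders that make the transfers long.

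*Proof of Theorem 2(i).* If $<_h$ lists its sources as $c_1,\dots,c_{h-1}$, let $<_{h+1}$ be

$$c_{h-1},\ c_{h-3},\ c_{h-5},\ \dots,\ c_{h-4},\ c_{h-2},\ u_h.$$

That is, the indices of one parity decrease, and then those of the other parity increase. The first and last elements are as required. For each $i$, the set $\{c_1,\dots,c_{i+1}\}$ is an interval of $<_{h+1}$ with ends $c_i$ and $c_{i+1}$.

Consider level $p\ge2$, and let $<_{p+1}$ be $c_1,\dots,c_p$. The transfer from $T^p$ has $p-1$ rounds. If $t_p=1$, the level therefore has at least $p$ pivots.

Let $t_p=2$, and consider the round that takes $v_{p+1}$ and $v_{p+2}$ from $c_i$ to $c_{i+1}$. The excess of $c_i$ falls from $2$ to $0$, which needs two pivots at $c_i$. Each of $c_1,\dots,c_{i-1}$ is joined to one of the two sinks when the round begins. It lies between $c_i$ and $c_{i+1}$ in $<_{p+2}$, so by Lemma 3 it is not joined to that sink when the round ends. A source loses a tree edge only in a pivot at that source. Hence the round has at least $i+1$ pivots, and the level has at least

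$$1+\sum_{i=1}^{p-1}(i+1)=\binom{p+1}{2}.$$

By (2) there are at least $B(n,k)$ pivots in all, and Theorem 1 gives equality. □

*Proof of Theorem 2(ii).* Put $x_j^0=u_{3j-2}$, $x_j^1=u_{3j-1}$, $z_j=u_{3j}$ and $C_j=\{u_1,\dots,u_{3j}\}$. For $h\ge3$, let $q_h=\lfloor(h-3)/3\rfloor$ and $\pi=h\bmod2$. Let $<_h$ begin with $u_{h-2}$ and end with

$$x_1^\pi,\ z_1,\ x_2^\pi,\ z_2,\ \dots,\ x_{q_h}^\pi,\ z_{q_h},\ u_{h-1}.$$

The remaining sources go in between, in any order. Call the sources before the displayed list the *front* of $<_h$. The front contains $x_j^{1-\pi}$ for all $j\le q_h$.

Consider a position $(\ell,P,a,b)$ and an integer $1\le i\le q_\ell$. Suppose that $a$ is in the front of $<_\ell$, that $C_i\subseteq P+b$, and that $z_i\le_\ell b$. We claim that the transfer has at least

$$2\binom{i+d-1}{d}\tag{7}$$

pivots, where $d=|V_\ell|$.

We use induction on $d$. Let $\pi=\ell\bmod2$. For each $j\le i$, the transfer has a round ending at $x_j^\pi$, followed by a round from $x_j^\pi$ to $z_j$. This gives at least $2i$ rounds and proves (7) for $d=1$.

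Let $d>1$. The source $x_j^\pi$ is in the front of $<_{\ell+1}$ and $z_j$ is not. By Lemma 5(ii), the round from $x_j^\pi$ to $z_j$ contains the transfer from position $(\ell+1,P',x_j^\pi,z_j)$, where $P'=\{u\in P:u\le_\ell x_j^\pi\}$. Every member of $C_j-z_j$ is at most $x_j^\pi$ in $<_\ell$, so $C_j\subseteq P'+z_j$. The induction hypothesis applies with $j$ and $d-1$. The number of pivots is thus at least

$$\sum_{j=1}^{i}2\binom{j+d-2}{d-1}=2\binom{i+d-1}{d},$$

which proves the claim.

For $p\ge5$, apply (7) to $T^p$ with $i=q_{p+1}=\lfloor(p-2)/3\rfloor$ and $d=t_p$. By Lemma 6, summing over $p$ gives the bound $L(n,k)$. The three estimates for $L(n,k)$ remain.

First, let $n'=\lfloor(n-2)/3\rfloor$, and keep only the terms $p=3p'+2$ with $1\le p'<n'$. For these, $t_p\ge\min(k,n'-p')$. So (2), applied to $n'$ and $\min(k,n'-1)$, gives $L(n,k)\ge B(n',k)$.

Second, for fixed $k$,

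$$L(n,k)\sim2\sum_{p<n}\frac{(p/3)^k}{k!}\sim\frac{2}{3^k}\cdot\frac{n^{k+1}}{(k+1)!}\sim\frac2{3^k}B(n,k).$$

Third, let $k=n-1$. The number of compositions of $N$ into parts $1$ and $3$ is $F_N=\sum_{0\le i\le N/3}\binom{N-2i}{i}$. The terms $p=3i+5$ give $L(n,n-1)\ge2(F_{n-5}-1)$. Since $F_N=F_{N-1}+F_{N-3}$, we have $F_N=\Theta(\alpha^N)$. □

## 4. Conclusion and remarks

Dual strong feasibility alone prevents cycling, but it does not give a polynomial bound. Akgül's quadratic bound already fails to extend to the whole family when two stages overlap, where the worst case is $\binom n3+n-1$ pivots even without degeneracy. For fixed $k$, each further open stage raises the exponent by one.

Overlap is harmful only in combination with the choice of cut edge. By Proposition 1, pivoting only at top sources keeps the count quadratic for every $k$. We have not seen the report [2], and Proposition 1 may overlap with the polynomial rules discussed there.

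The dummy sink is not responsible for the exponential growth. In Balinski's setting the root is one of the $n$ real sinks, and the other $n-1$ are present from the start. Level $p$ then has total excess $n-1-p$, and the proof of Theorem 1 gives an exact worst case of $2^{n-2}-1$ pivots over all DSFT rules and all tie-breaking.

Multiplying (3) by $\delta^{-n}$ gives integer costs of $O(n\log n)$ bits. The missing edges can be added with sufficiently large generic costs without changing any execution, so Theorem 2 also holds for complete bipartite graphs.

We have not determined the exact worst case over nondegenerate instances for $k\ge3$. For unrestricted $k$, our bounds place its exponential growth rate between $1.465$ and $2$.
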